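# Learning That There Is a Gap: Past Negotiations Between the Folk Theorem and the Coase Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study short-lived sellers who make all the offers and learn from past negotiations. Every buyer's valuation exceeds the seller's cost by at least 1, but sellers allow for an unknown share of buyers with valuations spread between cost and this floor. Densities on each side of the floor are bounded above and away from zero, and the common discount factor $\delta$ tends to one. We characterize the limit set of all equilibrium outcomes, uniformly in the probability $\eta$ (bounded away from one) that the seller assigns to the low buyers. The set depends on $\eta$ and $\delta$ only through $\tau=(1-\delta)\log(1/\eta)$. An incentive compatible and individually rational outcome belongs to it if and only if the seller's continuation profit never falls below $1-(1+\sqrt{2\tau})e^{-\sqrt{2\tau}}$. This is a folk theorem at $\tau=0$ and the Coase conjecture at $\tau=\infty$. If the prior on the share has a density bounded above and away from zero, then after $n$ negotiations $\tau$ is asymptotically $(1-\delta)\log n$, whichever equilibria were played. The standard gap-case prediction therefore requires a record that is more than exponentially long in $1/(1-\delta)$.

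## 1 Introduction

Ransoms paid to Somali pirates rose about twentyfold within a few years. Ambrus *et al.* (2025) attribute the rise to learning, which they model as a sequence of negotiations between uninformed sellers and privately informed buyers. They give conditions under which sellers' beliefs converge to the true distribution of valuations and, generically, their profits converge to those of an informed seller. Their estimates suggest that the process was slow.

In that model one feature of the distribution is never in doubt: sellers know that all valuations lie above a floor that exceeds their cost. When offers are frequent, this is the only feature that matters. If there is such a gap, trade occurs almost immediately at a price close to the floor (Fudenberg *et al.*, 1985; Gul *et al.*, 1986). If there is none, equilibrium profits range from almost zero to almost the monopoly level (Ausubel & Deneckere, 1989a). Yet no finite record can establish that low-valuation buyers do not exist. The pirates had reason to wonder, since some owners were unable to raise a ransom. How much evidence does it take to move from one theory to the other, and what can happen on the way?

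We answer both questions in the frequent-offer limit. We normalize the floor to 1 and add one unknown to the model, namely the share of buyers with valuations between 0 and 1. The true share is zero. Let $\eta$ be the probability that the current seller assigns to such a buyer, and put $\tau=(1-\delta)\log(1/\eta)$. Our main result identifies the limit set of all perfect Bayesian equilibrium outcomes, for densities that are bounded above and away from zero. It consists of the incentive compatible and individually rational outcomes in which the seller, at every stage, expects at least

$$\varphi(\tau)=1-(1+\sqrt{2\tau})\,e^{-\sqrt{2\tau}}.$$

As evidence accumulates, the set shrinks continuously from all such outcomes to the single Coasian one. The lowest equilibrium profit rises from zero to the floor, while the highest falls from the monopoly profit to the floor.

We then determine how fast the evidence accumulates. This could depend on the equilibria played, since the offers determine what each negotiation reveals. If the prior on the share has a density bounded above and away from zero, it does not: $\tau$ is asymptotically $(1-\delta)\log n$ after $n$ negotiations. Beliefs about the share converge at rate $1/n$, but any fixed reduction of the equilibrium set takes exponentially many negotiations. If instead sellers consider only two distributions, the set is guaranteed to collapse past a sharp threshold of order $\log(1/(1-\delta))/(1-\delta)$.

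The characterization assumes that sellers know where the floor would be and doubt only whether it is one. It describes a set of outcomes, and we do not claim to identify the point in that set that was played in Somalia.

## 2 Related Literature

The two ends of our characterization are classical. Fudenberg *et al.* (1985) and Gul *et al.* (1986) treat the gap case. Ausubel & Deneckere (1989a) prove the folk theorem without a gap, and Ausubel & Deneckere (1989b) describe its outcomes as direct mechanisms. These papers take $\delta$ to one for a given distribution, whereas Ambrus *et al.* (2025) fix $\delta$ and the support and let beliefs converge. We let beliefs and $\delta$ move together at arbitrary rates. With two valuations, equilibria can be computed explicitly and the order of these limits is known to matter; see Hart (1989), Deneckere & Liang (2006) and Dilmé (2024). Those models retain a gap.

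The closest joint-limit result is due to Whitmeyer (2026), whose seller offers $K$ goods with independent binary values. Revenue per good tends to the mean value if $K(1-\delta)\to\infty$, and to the lowest value if $1-\delta$ is sufficiently exponentially small in $K$. His Proposition 3.2 bounds revenue from below in every equilibrium, using an exponential moment of the prior. It already contains the idea that low valuations stop depressing revenue once their log-probability is large in magnitude relative to $1/(1-\delta)$. His theorem leaves the intermediate range open. For a single good, we find the exact guarantee, construct equilibria that attain it asymptotically, and describe all other equilibrium outcomes throughout the range.

Several tools are borrowed. Our lower bound counts surprising rejections, in the spirit of Fudenberg & Levine (1989) and Schmidt (1993). Geometric price paths come from Ausubel & Deneckere (1989a), and punishments that enforce one another come from Abreu (1988). Describing limit equilibria by a floor on the seller's continuation payoff follows Liu *et al.* (2019), where the floor is the revenue of an efficient auction. Here the floor is created by statistical evidence and has to be derived.

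## 3 Theoretical Investigation

### 3.1 A Model of Sequential Negotiations with an Uncertain Gap

Negotiations $n=0,1,\dots$ take place one after another, each between a new seller and a new buyer. The seller values the good at 0. She offers a nonnegative price in each period $t=0,1,\dots$ until the buyer accepts. Both are risk neutral with discount factor $\delta\in(0,1)$, and we write $\varepsilon=1-\delta$. All offers and responses become public.

Fix $\bar v>1$ and $L\ge1$. Let $\mathcal F$ and $\mathcal H$ be the sets of distributions on $[1,\bar v]$ and on $[0,1]$, respectively, whose densities take values in $[1/L,L]$. Valuations are independent draws from $(1-\theta)F+\theta H$, with $F\in\mathcal F$, $H\in\mathcal H$ and $\theta\in[0,1]$. Sellers share a prior over $(\theta,F,H)$ under which $\theta$ is independent of $(F,H)$. The model of Ambrus *et al.* (2025) corresponds to $\theta$ being known to equal zero. We assume that $\theta>0$ has positive prior probability, and study play when in fact $\theta=0$.

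Since $\mathcal F$ and $\mathcal H$ are convex, each seller's belief about her buyer has the form

$$G=(1-\eta)F+\eta H,\qquad F\in\mathcal F,\quad H\in\mathcal H,\quad 0<\eta<1, \tag{1}$$

where $\eta$ is the posterior mean of $\theta$. We write $G_n,F_n,\eta_n$ for these objects in negotiation $n$, and $\tau_n=\varepsilon\log(1/\eta_n)$.

*Equilibrium* means perfect Bayesian equilibrium, with mixed and history-dependent strategies allowed. If a buyer is willing to accept an offer, all higher types strictly prefer to accept it. The seller's belief within a negotiation is therefore $G$ conditioned on an interval $[0,k]$, and we call $k$ the *state*. An equilibrium exists for every $\delta$ and every $G$ of the form (1) (Ausubel & Deneckere, 1989a, Theorem 4.2). The Appendix shows that negotiations end with probability one. A *selection* assigns, measurably, an equilibrium of the current negotiation to every record of past ones.

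The *outcome* of an equilibrium is the pair of functions $(q,m)$ on $[1,\bar v]$ given by $q(v)=E[\delta^{T}]$ and $m(v)=E[\delta^{T}p_T]$, where $T$ is the date at which type $v$ accepts and $p_T$ is the price. Its *profit* is $\int m\,dF$. This differs from the seller's expected profit under $G$ by at most $\eta\bar v$. The distance between two outcomes is $\int_1^{\bar v}(|q-q'|+|m-m'|)\,dv$.

An outcome is *admissible* if $0\le q\le1$, $m\ge0$, and

$$U(v)\equiv vq(v)-m(v)\ge\max\{0,\;vq(v')-m(v')\}\quad\text{for all }v,v'.$$

As usual, $q$ and $m$ are then nondecreasing and $U(v)=U(1)+\int_1^vq$. Equilibrium outcomes are admissible. The *Coase outcome* is $(q,m)=(1,1)$, that is, immediate trade at the floor.

### 3.2 Equilibrium Outcomes for a Given Amount of Evidence

We begin with what a seller can guarantee. For $k\in(0,\bar v]$ define

$$\Gamma(k)=\sup_{k=k_0\ge k_1\ge\cdots>0}\ \varepsilon\sum_{t\ge0}\delta^t\,k_{t+1}\left(1-\frac{G(k_{t+1})}{G(k_t)}\right), \tag{2}$$

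and put $\Gamma(0)=0$. Term $t$ is the revenue that a seller in state $k_t$ would expect from a take-it-or-leave-it offer of $k_{t+1}$. It is not weighted by the probability of reaching that state. The reason is that a buyer who wants a low price must keep rejecting, however unlikely the seller thinks this is. Proofs are collected in the Appendix.

**Proposition 1.** *(a) Let $G$ be any continuous distribution with support $[0,\bar v]$, and let $\delta\in(0,1)$. In every equilibrium, after every history with state $k>0$, the seller's expected continuation profit is at least $\Gamma(k)$.*

*(b) For each $\bar c<1$ there are $C$ and $\delta_0<1$, depending only on $\bar c,L,\bar v$, with the following property. If $\delta\ge\delta_0$, $G$ has the form (1), and $\Gamma(\bar v)\le\bar c$, then some equilibrium has expected profit at most $(1+C\varepsilon)\Gamma(\bar v)$.*

To see where the closed form comes from, let $z_t=\log(G(k_t)/G(k_{t+1}))$. While the cutoffs remain near 1, the $z_t$ can add up to about $\log(1/\eta)$, and round $t$ contributes $\varepsilon\delta^t(1-e^{-z_t})$. Evidence is thus a stock that the seller spends over time. Spending it optimally gives, in the limit,

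$$\varphi(\tau)=1-(1+\sqrt{2\tau})\,e^{-\sqrt{2\tau}},\qquad\varphi(\infty)=1. \tag{3}$$

For $c\in[0,1]$, let $E(F,c)$ be the set of admissible outcomes such that

$$\int_1^{\bar v}m\,dF\ge c\qquad\text{and}\qquad\int_1^vm\,dF\ge c\,F(v)\,q(v)\ \text{ for all }v\in[1,\bar v]. \tag{4}$$

The first inequality says that the seller expects at least $c$ at the outset. The second says that, when type $v$ trades, she expects at least $c$ conditional on facing a lower type. Our main result is that equilibrium imposes no other restriction in the limit.

**Proposition 2.** *Fix $\bar\eta<1$. As $\delta\to1$, the Hausdorff distance between the set of equilibrium outcomes under belief (1) and*

$$E\big(F,\ \varphi(\varepsilon\log(1/\eta))\big)$$

*tends to zero, uniformly over $F\in\mathcal F$, $H\in\mathcal H$ and $\eta\in(0,\bar\eta]$. Moreover, $E(F,c)$ is continuous in $(F,c)$, with the uniform metric on $\mathcal F$.*

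Let $\Pi=\max_pp(1-F(p))$ be the monopoly profit.

**Corollary 1.** *The sets $E(F,c)$ shrink as $c$ rises, from all admissible outcomes at $c=0$ to the Coase outcome at $c=1$. Profits in $E(F,c)$ form an interval $[c,M(c)]$, where $M(0)=\Pi$ and*

$$1+(1-c)(\Pi-1)\le M(c)\le1+C(1-c),$$

*with $C$ depending only on $L$ and $\bar v$. The set $E(F,c)$ contains an outcome in which delay destroys a fraction $1-c$ of the surplus.*

Evidence helps the seller in her worst equilibrium and, if $\Pi>1$, hurts her in her best one. High prices are sustained by the threat that a concession will be followed by a very low price. Once she is confident that buyers can pay, that threat is no longer credible.

### 3.3 Learning That There Is a Gap

It remains to find $\tau_n$. All probabilities in this section are conditional on $\theta=0$.

#### 3.3.1 Two Possible Distributions

Suppose that $F$ and $H$ are known, and that the prior on $\theta$ has support $\{0,\theta_1\}$ with $0<\theta_1<1$. Suppose also that $H(v)/v\to h_0$ as $v\downarrow0$, and let

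$$n^*=\frac{\log(1/\varepsilon)}{\theta_1h_0\,\varepsilon}.$$

**Proposition 3.** *Under these assumptions, let $\delta\to1$ and $n/n^*\to s$.*

*(a) If $s>1$, then $\tau_n\to\infty$ in probability under any selections. Hence the outcome of negotiation $n$ converges in probability to the Coase outcome.*

*(b) If $s<1$, there are selections under which $\tau_n\to0$. Every admissible outcome is then a limit of equilibrium outcomes of negotiation $n$.*

In part (b), sellers ask for very little and buyers agree at once. Accepting a low price is weak evidence, so the next price is only slightly higher. Evidence and prices grow geometrically from a level of order $\varepsilon$, which accounts for the logarithm in $n^*$.

#### 3.3.2 Infinite Set of Distributions

Now allow any prior on $(F,H)$, and consider two kinds of prior on $\theta$. In the first, which we label $\iota=1$, $\theta$ has a density on $[0,1]$ that is bounded above and away from zero. In the second, labeled $\iota=2$, the prior is a nontrivial mixture of such a density and an atom at the true value $\theta=0$.

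**Proposition 4.** *There is $C$, depending only on $L$ and the prior on $\theta$, such that for every $\delta$, every selection and every $n\ge1$,*

$$\frac{\varepsilon^2}{C}\le n^{\iota}\eta_n\le\frac{C}{\varepsilon^3}$$

*with probability at least $1-2\varepsilon$. Consequently, if $\delta\to1$ and $\iota\,\varepsilon\log n\to\tau\in(0,\infty]$, then under any selections the Hausdorff distance between the set of equilibrium outcomes of negotiation $n$ and $E(F_n,\varphi(\tau))$ tends to zero in probability.*

Guaranteeing sellers a fraction $c\in(0,1)$ of the informed profit therefore takes

$$n=\exp\left(\frac{\varphi^{-1}(c)+o(1)}{\iota\,(1-\delta)}\right)$$

negotiations. For example, $\varphi^{-1}(1/2)\approx1.41$. The proof applies unchanged if past valuations are published, so the coarseness of bargaining data is not the cause. Nor are beliefs about $\theta$ far from the truth: a seller with belief (1) who could commit to a price would earn within $2\eta\bar v$ of $\Pi$. The cause is that, without commitment, equilibrium responds to the logarithm of the remaining doubt.

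## 4 Alternative Explanations

One might suspect that slow convergence is produced by history-dependent strategies, or by letting the imagined valuations reach all the way down to cost. Neither is needed.

Let $H$ have support $[g,1]$ for some $g\in[0,1)$, with density in $[1/L,L]$ there. Call an equilibrium *stationary* if its price path is deterministic and there is a function $P$ such that, after every history, type $v$ accepts $p$ exactly when $p\le P(v)$. For $g>0$, the equilibrium is generically unique and is of this kind (Fudenberg *et al.*, 1985; Gul *et al.*, 1986).

**Proposition 5.** *Let $\delta\to1$ and $\varepsilon\log(1/\eta)\to\tau<\infty$. In stationary equilibria, the opening offer satisfies*

$$\limsup p_0\le1-\exp\left(-\sqrt{2\tau+\log^2(1-g)}\right)<1.$$

Under the priors of Section 3.3.2, $\eta_n\ge\varepsilon/(Cn^2)$ with probability at least $1-\varepsilon$, whatever $g$ is (see the proof of Proposition 4). Thus, as long as $\varepsilon\log n$ stays bounded, stationary prices remain bounded away from what an informed seller would receive.

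## A Appendix: Proofs

**Proof of Proposition 1:** Let $\Gamma^N$ be defined as in (2) with the sum restricted to $t<N$. Then $\Gamma^0=0$, $\Gamma^N\uparrow\Gamma$, and

$$\Gamma^{N+1}(k)=\sup_{0<y\le k}\left\{\varepsilon y\left(1-\frac{G(y)}{G(k)}\right)+\delta\Gamma^N(y)\right\}. \tag{5}$$

The same equation holds with $\Gamma$ on both sides.

**Lemma 1:** $\Gamma$ is nondecreasing and continuous, and for $0<y\le k$,

$$\Gamma(k)-\Gamma(y)\le\varepsilon k\log\frac{G(k)}{G(y)}\le\varepsilon k\,\frac{G(k)-G(y)}{G(y)}. \tag{6}$$

The same is true of each $\Gamma^N$.

*Proof:* Raising $k_0$ weakly raises the first term in (2) and leaves the others unchanged, which gives monotonicity.

Given a sequence starting at $k$, let $k_t'=\min\{k_t,y\}$. Let $z_t$ and $z_t'$ be the decrements of $\log G$ along the two sequences. Then $z_t'\le z_t$ and $\sum_t(z_t-z_t')\le\log(G(k)/G(y))$. For each $t$, either $z_t'=0$ or $k'_{t+1}=k_{t+1}$. In both cases

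$$k_{t+1}(1-e^{-z_t})-k'_{t+1}(1-e^{-z_t'})\le k(z_t-z_t').$$

Summing gives (6). Continuity follows from (6) and $\Gamma(k)\le k$. □

*Part (a).* We show by induction that continuation profit is at least $\Gamma^N(k)$ after every history with state $k>0$. This is clear for $N=0$. Suppose it holds for $N$. At state $k$, fix $y\in(0,k]$ and let the seller offer $p=\varepsilon y+\delta\Gamma^N(y)$. Let $y'$ be the state after a rejection. Types below $p$ reject, so $y'>0$.

Let $V'$ be the seller's continuation profit after the rejection, and $W(v)$ the continuation payoff of type $v$. Since $W$ is 1-Lipschitz, $v-W(v)$ is nondecreasing. The expected discounted payment of type $v$ is at most $v-W(v)$, so $V'\le y'-W(y')$. Types just below $y'$ reject, so $y'-p\le\delta W(y')$. Hence

$$p\ge\varepsilon y'+\delta V'\ge\varepsilon y'+\delta\Gamma^N(y'),$$

which implies $y'\le y$. The seller's payoff from the offer, multiplied by $G(k)$, is at least

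$$\begin{aligned}&(G(k)-G(y'))\,p+\delta G(y')\Gamma^N(y')\\&\qquad=(G(k)-G(y'))\,\varepsilon y+\delta G(k)\Gamma^N(y)-\delta G(y')\big(\Gamma^N(y)-\Gamma^N(y')\big)\\&\qquad\ge(G(k)-G(y))\,\varepsilon y+\delta G(k)\Gamma^N(y),\end{aligned}$$

where the last step uses (6). Taking the supremum over $y$ and applying (5) completes the induction. Letting $N\to\infty$ proves (a).

We record two consequences. First, after an offer $p$ each type $v$ obtains at least $v-p$, and so pays at most $p$ in expected discounted terms. Therefore

$$\text{an offer made at state }k\text{ is almost surely at least }\Gamma(k). \tag{7}$$

Second, let $k_t\downarrow k_\infty$ be the states generated by successive rejections. Only types in $[k_\infty,k_t]$ trade from date $t$ on, so $E[G(k_t)\Gamma(k_t)]\le\bar v\,E[G(k_t)-G(k_\infty)]\to0$. Since $\Gamma(k)>0$ for $k>0$, we have $k_\infty=0$ almost surely. Every positive type thus trades in finite time.

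*Part (b).* From now on $G$ has the form (1). Since $k_{t+1}(1-e^{-z_t})\le\int_{k_{t+1}}^{k_t}v\,d\log G(v)$, and $vG'(v)/G(v)\le L^2$ on $(0,1)$, we obtain

$$\Gamma(k)\le\varepsilon L^2k\ \text{ for }k\le1,\qquad\frac{\eta\,\Gamma(k)}{G(k)}\le\varepsilon(L^3+\bar v)\ \text{ for all }k>0. \tag{8}$$

For the second inequality, use $G(k)\ge\eta k/L$ when $k\le1$, and $\Gamma(k)\le\varepsilon L^2+\varepsilon\bar v\log(G(k)/\eta)$ when $k>1$.

Fix $\rho\in(0,1)$, take $\varepsilon<\rho$, and let $\gamma=(\rho-\varepsilon)/(\delta\rho)\in(0,1)$, so that $1-\delta\gamma=\varepsilon/\rho$. Let $S(p)$ denote the price sequence $p,\gamma p,\gamma^2p,\dots$. Facing $S(p)$, type $v$ gains $\delta^t\varepsilon(v-\gamma^tp/\rho)$ by accepting at $t$ rather than at $t+1$. He therefore accepts at the first $t$ with $v\ge\gamma^tp/\rho$. For $p\le\rho k$, the seller's expected profit from $S(p)$ at state $k$ is

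$$R_k(p)=p-\frac{1-\delta\gamma}{G(k)}\sum_{t\ge0}(\delta\gamma)^t\,p\,G(\gamma^tp/\rho). \tag{9}$$

**Lemma 2:** There are $C$ and $\delta_0<1$, depending only on $\rho,L,\bar v$, with the following property. Let $\delta\ge\delta_0$, put $b=\Gamma/(1-C\varepsilon)$, and suppose $b(\bar v)\le\rho$. Then:

(i) $R_y(\gamma\rho y)\ge b(y)$ for all $y\in(0,1]$.

(ii) $S(b(\bar v))$ is an equilibrium price path.

(iii) So is any price sequence along which, when the buyer best responds, the seller's continuation profit at every date is at least $b$ evaluated at the current state.

*Proof:* Let $C=4L(L^3+\bar v)/\rho$, and take $\varepsilon$ small enough that $C\varepsilon\le1/2$ and $2\varepsilon L^2\le\rho$. Then $b\le2\Gamma$, and $b(k)\le\rho\min\{k,1\}$ for every $k$.

Consider $S(\gamma\rho y)$ at a state $y\le1$. Types in $[y/(2L^2),y]$ have conditional probability at least $1/2$. Each accepts at a date $T$ with $\gamma^T\ge1/(2L^2)$. Writing $a=\log\delta/\log\gamma$, his discounted payment is

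$$\gamma\rho y(\delta\gamma)^T\ge\gamma\rho y\,(2L^2)^{-1-a}.$$

As $\delta\to1$, we have $\gamma\to1$ and $a\to\rho/(1-\rho)$. Thus $R_y(\gamma\rho y)/y$ is bounded away from zero, while $b(y)/y\le2\varepsilon L^2$. This proves (i) for $\delta$ near one.

On $[0,b(k)]$, each function $p\mapsto p\,G(\gamma^tp/\rho)$ is Lipschitz with constant $2\eta L\,b(k)/\rho$. By (8), this constant is at most $C\varepsilon G(k)$. By (9), $R_k$ has slope at least $1-C\varepsilon$ on that interval. Since $R_k(0)=0$,

$$R_k(b(k))\ge\Gamma(k),\qquad R_k(b(k))-R_k(b(y))\ge\Gamma(k)-\Gamma(y)\quad\text{for }y\le k. \tag{10}$$

We now define strategies. At each history some price sequence is in force, initially the one in (ii) or (iii), and the seller follows it. Suppose that at state $k$ she deviates to $p$. Let $y\in[0,k]$ solve $\varepsilon y+\delta b(y)=p$, or let $y=k$ if $p>\varepsilon k+\delta b(k)$. The sequence $S(b(y))$ then comes into force in the next period. The buyer always best responds to the current offer and the prices that will follow it. At state 0 the seller believes that $v=0$ and offers 0 forever.

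After the deviation, type $y$ obtains $\delta(y-b(y))$ by waiting, because $b(y)\le\rho y$. Thus the remaining types above $y$ accept and those below $y$ reject. Write $h=1-G(y)/G(k)$. By (9), the deviation yields

$$hp+\delta(1-h)R_y(b(y))=h\,\varepsilon y+\delta R_k(b(y)),$$

where both sides are read as zero if $y=0$. By (5) and (10),

$$h\,\varepsilon y\le\varepsilon\Gamma(k)+\delta\big(\Gamma(k)-\Gamma(y)\big)\le R_k(b(k))-\delta R_k(b(y)).$$

No one-shot deviation at state $k$ therefore yields more than $R_k(b(k))$, which is at most $b(k)$.

Conforming yields exactly $R_k(b(k))$ at the first date of $S(b(k))$. At any later date of that sequence, the state is some $y\le1$ and the remaining sequence is $S(\gamma\rho y)$, so conforming yields at least $b(y)$ by (i). Along the sequence in (iii), conforming yields at least $b$ by assumption. The one-shot deviation principle gives (ii) and (iii). □

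Part (b) follows from Lemma 2(ii) with any $\rho\in(\bar c,1)$, since $R_{\bar v}(b(\bar v))\le b(\bar v)\le(1+2C\varepsilon)\Gamma(\bar v)$. ■

**Proof of Proposition 2:** We first evaluate $\Gamma$. For $\ell\ge0$ let

$$\Phi(\ell)=\sup\Big\{\varepsilon\sum_t\delta^t(1-e^{-z_t}):\ z_t\ge0,\ \sum_tz_t\le\ell\Big\}.$$

This function is nondecreasing and concave, and $0\le\Phi(\ell)\le\varepsilon\ell$.

**Lemma 3:** If $\delta\to1$ and $\varepsilon\ell\to\tau\in[0,\infty]$, then $\Phi(\ell)\to\varphi(\tau)$. Moreover, for $k\in[1,\bar v]$ and $K\in(1,\bar v]$,

$$\Phi\left(\log\frac{G(k)}{\eta}\right)\le\Gamma(k)\le K\,\Phi\left(\log\frac1\eta\right)+\varepsilon C_K,\qquad C_K=L^2+\bar v\log\frac{L}{K-1}. \tag{11}$$

*Proof:* Let $r=\log(1/\delta)$ and $\lambda\ge0$. The choice $z_t=(\lambda-rt)^+$ maximizes $\delta^t(1-e^{-z})-e^{-\lambda}z$ over $z\ge0$. It is therefore optimal for $\ell=\sum_t(\lambda-rt)^+$, with value $\varepsilon\sum_t(\delta^t-e^{-\lambda})^+$. For fixed $\lambda$, as $\delta\to1$, these Riemann sums give

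$$\varepsilon\ell\to\frac{\lambda^2}{2},\qquad\Phi(\ell)\to\int_0^\lambda(e^{-u}-e^{-\lambda})\,du=\varphi(\lambda^2/2).$$

The first claim follows by monotonicity and $\Phi\le1$.

The lower bound in (11) comes from restricting (2) to sequences that stay in $[1,k]$. For the upper bound, take a sequence starting at $K$. Split each decrement of $\log G$ as $z_t=z_t'+z_t''$, the parts accumulated above and below $v=1$. Then

$$k_{t+1}(1-e^{-z_t})\le K(1-e^{-z_t'})+k_{t+1}z_t''.$$

Here $\sum_tz_t'\le\log(1/\eta)$ and $\sum_tk_{t+1}z_t''\le\int_0^1v\,d\log G\le L^2$. Hence $\Gamma(K)\le K\Phi(\log(1/\eta))+\varepsilon L^2$. To bound $\Gamma(\bar v)$, apply (6) with $G(K)\ge(K-1)/L$. □

**Lemma 4:** Every outcome in $E(F,c)$ is within distance $C(1-c)$ of the Coase outcome, where $C$ depends only on $L$ and $\bar v$.

*Proof:* Let $J(v)=\int_1^v(q(v)-q(u))\,du\ge0$. The envelope formula gives $m=q+J-U(1)$. Substituting in the second inequality of (4),

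$$\int_1^v(q(v)-q(u))\,dF(u)+U(1)F(v)\le1-c+\int_1^vJ\,dF.$$

Therefore $J(v)/L+U(1)F(v)\le1-c+L\int_1^vJ(u)\,du$. Gronwall's inequality gives $J\le L\,e^{L^2(\bar v-1)}(1-c)$. Taking $v=\bar v$ then bounds $U(1)$ by a constant times $1-c$. Finally, the first inequality of (4) gives $\int(1-q)\,dF\le1-c+\int J\,dF$. Together with $m=q+J-U(1)$, these bounds imply the claim. □

The set $\mathcal F$ is compact. By Helly's theorem, every sequence of admissible outcomes has a subsequence that converges pointwise, and hence in our distance, to an admissible outcome. It therefore suffices to consider sequences with

$$\delta_j\to1,\qquad F_j\to F,\qquad\eta_j\to\eta_\infty,\qquad\varepsilon_j\log(1/\eta_j)\to\tau\in[0,\infty],$$

and arbitrary $H_j\in\mathcal H$. Put $c=\varphi(\tau)$, and let $c_j\to c$ be any sequence in $[0,1]$. We show that both the equilibrium outcome sets and the sets $E(F_j,c_j)$ converge to $E(F,c)$. Letting $K\downarrow1$ in Lemma 3,

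$$\Gamma_j(k)\to c\quad\text{for every }k\in(1,\bar v]. \tag{12}$$

*Step 1: all limit points lie in $E(F,c)$.* Suppose that admissible outcomes $(q_j,m_j)$ converge pointwise to $(q,m)$. The densities are uniformly bounded and $m$ is monotone, so $\int_1^vm_j\,dF_j\to\int_1^vm\,dF$ for each $v$. Limit points of $E(F_j,c_j)$ thus satisfy (4).

Now consider an equilibrium and a type $v>1$. Let $T$ be the date at which he accepts. The state at $T$ is at least $v$, and the next state is some $y\in(0,v]$. By (7), types in $(y,v)$ pay at least $\Gamma(v)$ at date $T$. By Proposition 1(a) and (6), the expected revenue from types below $v$, discounted to $T$, is at least

$$(G(v)-G(y))\Gamma(v)+\delta G(y)\Gamma(y)\ge G(v)\big(\delta\Gamma(v)-\varepsilon\bar v\big).$$

Multiply by $\delta^T$ and take expectations. With $m$ extended to types below 1,

$$\int_0^vm\,dG\ge q(v)\,G(v)\big(\delta\Gamma(v)-\varepsilon\bar v\big).$$

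Proposition 1(a) also gives $\int_0^{\bar v}m\,dG\ge\Gamma(\bar v)$. If $c>0$, then $\eta_j\to0$, and (12) yields (4) in the limit. If $c=0$, then (4) holds for every admissible outcome.

If $c=1$, the proof is complete: $E(F,1)$ is a single point by Lemma 4, and all the sets involved are nonempty. Assume from now on that $c<1$.

*Step 2: reduction to step outcomes.* Take an outcome in $E(F,c)$ and mix it, with a small weight $\alpha>0$, with the constant outcome $(1,(1+c)/2)$. Put $\sigma=\alpha(1-c)/4$. The mixture is admissible, has $U(1)\ge2\sigma$, and satisfies the inequalities in (4) with slack $2\sigma$ and $2\sigma F(v)$, respectively.

Round its $q$ up to a multiple of $1/N$, keep $U(1)$, and define payments by the envelope formula. This changes $q$ and $m$ by at most $\bar v/N$ at every point. For large $N$ we obtain an admissible outcome $(\hat q,\hat m)$ with

$$\int_1^{\bar v}\hat m\,dF\ge c+\sigma,\qquad\int_1^v\hat m\,dF\ge(c\,\hat q(v)+\sigma)F(v)\ \text{ for all }v. \tag{13}$$

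Such outcomes are dense in $E(F,c)$, so it is enough to approximate one of them.

There are points $\bar v=w_0>w_1>\dots>w_I=1$ such that $(\hat q,\hat m)$ equals a constant $(\hat q_i,\hat m_i)$ on $(w_i,w_{i-1})$, with $1\ge\hat q_1>\dots>\hat q_I>0$. For $1\le i<I$, type $w_i$ is indifferent between steps $i$ and $i+1$. Let $P_I=\hat m_I/\hat q_I$. Since $U(1)>0$, we have $P_I<1$. Letting $v\downarrow1$ in (13) gives $P_I>c$. With the convention $\hat q_0=1$, (13) also gives

$$\int_1^{w_i}\hat m\,dF\ge(c\,\hat q_i+\sigma)F(w_i),\qquad0\le i<I. \tag{14}$$

For large $j$, the outcome $(\hat q,\hat m)$ belongs to $E(F_j,c_j)$. Indeed, for $v<w_{I-1}$ the constraint reads $P_I\ge c_j$. For $v\ge w_{I-1}$, the slack in (13) is bounded away from zero and both sides converge uniformly. This proves $E(F_j,c_j)\to E(F,c)$.

*Step 3: step outcomes are limits of equilibrium outcomes.* Fix $\rho\in(P_I,1)$. By (12), Lemma 2 applies for large $j$. Choose dates $T_1<\dots<T_I$ with $\delta_j^{T_i}\to\hat q_i$, and put $T_0=0$. From date $T_I$ on, the seller follows $S(P_I)$. At date $T_i$, for $1\le i<I$, she offers the price $P_i$ defined by

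$$\delta_j^{T_i}(w_i-P_i)=\delta_j^{T_{i+1}}(w_i-P_{i+1}).$$

At all other dates before $T_I$ she offers $\bar v$, which is rejected. Since $P_I/\rho<1$, types in $(w_i,w_{i-1})$ accept at $T_i$ for each $1\le i\le I$. The resulting outcomes $(q_j,m_j)$ converge to $(\hat q,\hat m)$.

We check the condition of Lemma 2(iii). After $T_I$ it holds by Lemma 2(i). Up to $T_I$, the state is some $w_i$ with $i<I$ and the date is at least $T_i$. Continuation profit is then at least

$$\frac{1-\eta_j}{\delta_j^{T_i}\,G_j(w_i)}\int_1^{w_i}m_j\,dF_j.$$

If $\eta_\infty=0$, the limit of this expression is at least $c+\sigma$ by (14). If $\eta_\infty>0$, then $c=0$, and the limit is at least $(1-\bar\eta)\sigma F(w_i)>0$. In both cases it exceeds $c=\lim_jb_j(w_i)$. The price sequence is therefore an equilibrium path for large $j$. ■

**Proof of Corollary 1:** The first sentence follows from (4) and Lemma 4. The set $E(F,c)$ is convex and compact, so its profits form a closed interval. The minimum is $c$, attained by the outcome $(1,c)$. A posted price maximizes profit among admissible outcomes (Riley & Zeckhauser, 1983), so $M(0)=\Pi$. The upper bound on $M(c)$ follows from Lemma 4.

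Any mixture that puts weight $c$ on the Coase outcome and weight $1-c$ on an admissible outcome has $m\ge c$, and so satisfies (4). Mixing with the monopoly outcome gives the lower bound on $M(c)$. Mixing with $(0,0)$ gives the last claim. ■

In the next two proofs we use the bound

$$\Gamma(1)\ge\tfrac{\varepsilon}{2}\big(1-H(\tfrac12)\big)\ge\frac{\varepsilon}{4L}. \tag{15}$$

**Proof of Proposition 3:** Let $Z_n$ be the posterior odds of $\theta_1$, so that $\eta_n=\theta_1Z_n/(1+Z_n)$. Let $G^1=(1-\theta_1)F+\theta_1H$. The statements about outcomes follow from those about $\tau_n$ by Proposition 2, with $\bar\eta=\theta_1$.

*Part (a).* Condition on the past and on the sequence of offers that seller $n$ would make if all were rejected. The negotiation reveals which interval $Q$ of a partition contains the valuation, and $Z_{n+1}/Z_n=G^1(Q)/F(Q)$. Let $w$ be the median of $F$, and let $(u,k]$ be the interval containing it. The types in this interval pay at least $\Gamma_n(w)$ by (7), so $\Gamma_n(w)\le u<w$. Applying the Cauchy–Schwarz inequality separately to the intervals above and below $u$,

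$$E\sqrt{Z_{n+1}/Z_n}=\sum_Q\sqrt{F(Q)G^1(Q)}\le\sqrt{F(u)G^1(u)}+\sqrt{(1-F(u))(1-G^1(u))}.$$

If $u\le1$, the right side equals $\sqrt{1-\theta_1H(u)}$. If $u>1$, then $G^1(u)-F(u)\ge\theta_1/2$, and the right side is at most $\sqrt{1-(G^1(u)-F(u))^2}\le\sqrt{1-\theta_1^2/4}$. Define

$$d_n=\min\{\theta_1H(\Gamma_n(w)),\ \theta_1^2/4\},\qquad D_n=\sum_{i<n}d_i.$$

It follows that $\sqrt{Z_n}\,e^{D_n/2}$ is a nonnegative supermartingale. For any $B>0$, with probability at least $1-e^{-B/2}$, we therefore have $Z_n\le Z_0e^{B-D_n}$ for all $n$.

Work on this event and put $X_n=D_n-B-\log(2Z_0)$, so that $X_{n+1}=X_n+d_n$. Since $G_n(w)\ge1/2$ and $\eta_n\le Z_n$, we have $\log(G_n(w)/\eta_n)\ge X_n$. Hence $\tau_n\ge\varepsilon X_n$. By (15), $X_n\ge1$ after $O(1/\varepsilon)=o(n^*)$ negotiations. From then on, (11) and the concavity of $\Phi$ give, for any $\zeta>0$,

$$\Gamma_n(w)\ge\Phi(X_n)\ge\min\{\varepsilon X_n/\zeta,\,1\}\,\Phi(\zeta/\varepsilon).$$

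Choose $\beta<1$ with $\beta s>1$. We have $\Phi(\zeta/\varepsilon)\to\varphi(\zeta)$, and $\varphi(\zeta)/\zeta\to1$ as $\zeta\downarrow0$. Thus, for a small fixed $\zeta$ and all small $\varepsilon$,

$$d_n\ge\beta\theta_1h_0\min\{\varepsilon X_n,\zeta\}.$$

So $X_n$ reaches $\zeta/\varepsilon$ within $(1+o(1))n^*/\beta$ negotiations. In each of the remaining $(s-1/\beta-o(1))n^*$ negotiations it rises by at least $\beta\theta_1h_0\zeta$. Since $\varepsilon n^*\to\infty$, we get $\varepsilon X_n\to\infty$. As $B$ is arbitrary, (a) follows.

*Part (b).* Choose $\beta>1$ with $\beta s<1$, and then $\rho<1<K\le\bar v$ with $K/\rho<\beta$. Put $Y_n=\log(1/\eta_n)+C_K$. By (11), $\Gamma_n(\bar v)\le K\varepsilon Y_n$.

Fix a small $\zeta>0$. As long as $\varepsilon Y_n\le\zeta$, select the equilibrium of Lemma 2(ii). Its first offer is accepted by all types above $b_n(\bar v)/\rho\le1$. The odds are then multiplied by $\Lambda_n=1-\theta_1H(b_n(\bar v)/\rho)$, so $\eta_{n+1}\ge\Lambda_n\eta_n$. For small $\zeta$ and $\varepsilon$,

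$$Y_{n+1}-Y_n\le-\log\Lambda_n\le\beta\theta_1h_0\,\varepsilon Y_n.$$

By induction, $\varepsilon Y_i\le Y_0\,\varepsilon^{1-\beta i/n^*}$ for all $i\le n$. The induction continues throughout because this bound tends to zero uniformly in $i\le n$, so the restriction $\varepsilon Y_i\le\zeta$ never binds. Hence $\tau_n\le\varepsilon Y_n\to0$. ■

**Proof of Proposition 4:** Let $\mu$ be the prior on $\theta$. Let $\mathbb P_\theta$ be the law of the record of the first $n$ negotiations given $\theta$, with $(F,H)$ drawn from the prior. For $i=0,1$ define the measure $Q_i=\int\theta^i\,\mathbb P_\theta\,d\mu(\theta)$, where $\theta^0\equiv1$. Then $\eta_n=dQ_1/dQ_0$.

With probability $(1-\theta)^n$, all $n$ valuations are drawn from the component $F$. Hence $\mathbb P_\theta\ge(1-\theta)^n\mathbb P_0$. Let $\psi_i$ be the density of the part of $Q_i$ that is absolutely continuous with respect to $\mathbb P_0$. Then, $\mathbb P_0$-almost surely,

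$$\eta_n=\frac{\psi_1}{\psi_0},\qquad\psi_i\ge\underline I_i\equiv\int\theta^i(1-\theta)^n\,d\mu.$$

Let $A$ be the event that all $n$ transaction prices are at least $\varepsilon/(4L)$. Under $\mathbb P_0$ every offer is made at a state of at least 1, so $\mathbb P_0(A)=1$ by (7) and (15). No buyer pays more than his valuation, so $\mathbb P_\theta(A)\le(1-\kappa\theta)^n$ with $\kappa=\varepsilon/(4L^2)$. Therefore

$$E_0\psi_i\le Q_i(A)\le\overline I_i\equiv\int\theta^ie^{-n\kappa\theta}\,d\mu.$$

By Markov's inequality, with probability at least $1-2\varepsilon$ we have $\psi_i\le\overline I_i/\varepsilon$ for both $i$. In that case

$$\frac{\varepsilon\,\underline I_1}{\overline I_0}\le\eta_n\le\frac{\overline I_1}{\varepsilon\,\underline I_0}.$$

Up to constants depending on $\mu$, we have $\underline I_1\gtrsim n^{-2}$ and $\overline I_1\lesssim(n\kappa)^{-2}$. If $\iota=1$, then $\underline I_0\gtrsim n^{-1}$ and $\overline I_0\lesssim(n\kappa)^{-1}$. If $\iota=2$, then $\mu(\{0\})\le\underline I_0\le\overline I_0\le1$. This gives the stated bounds on $n^\iota\eta_n$.

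Hence $\tau_n-\iota\,\varepsilon\log n\to0$ in probability. Since $\tau>0$, also $\eta_n\to0$ in probability, and Proposition 2 completes the proof.

For the bound used in Section 4, note that $\psi_1\ge\underline I_1$ and $E_0\psi_0\le1$ whatever the support of $H$. Thus $\eta_n\ge\varepsilon\underline I_1$ with probability at least $1-\varepsilon$. ■

**Proof of Proposition 5:** Let $p_t$ and $k_t$ be the prices and states on the equilibrium path, and put $x_t=G(k_t)$. Let $V_t$ be the seller's continuation profit at date $t$, multiplied by $x_t$.

Type $v$ accepts every price below $\varepsilon v$, because waiting gives him at most $\delta v$. Hence

$$V_t\ge\varepsilon\max_{y\le k_t}y\,(G(k_t)-G(y)). \tag{16}$$

By stationarity, $V_t$ depends only on $k_t$. If $x_t>0$, then $k_{t+1}<k_t$, since otherwise $V_t=\delta V_t$, contrary to (16). In particular $p_t\le k_{t+1}$, so $x_{t+1}>0$ whenever $p_t>g$.

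When $x_{t+1}>0$, type $k_{t+1}$ is indifferent between dates $t$ and $t+1$:

$$p_t=\varepsilon k_{t+1}+\delta p_{t+1}. \tag{17}$$

The seller could offer $p_{t+1}$ at date $t$ and obtain $(x_t-x_{t+1})p_{t+1}+V_{t+1}$. Comparing this with $V_t=(x_t-x_{t+1})p_t+\delta V_{t+1}$ and using (17) gives

$$(x_t-x_{t+1})(k_{t+1}-p_{t+1})\ge V_{t+1}.$$

Substituting back into the expression for $V_t$ and using (17) again,

$$V_{t+1}\le\left(1-\frac{p_{t+1}}{k_{t+1}}\right)V_t. \tag{18}$$

The claimed bound is at least $g$, so suppose that $p_0\to p>g$ along a subsequence. Fix $K\in(1,\bar v)$. By (17), prices fall by at most $\varepsilon\bar v$ per period. By (18), $V_t$ therefore falls at a fixed geometric rate during any initial stretch of $o(1/\varepsilon)$ periods. By (16), $V_t$ is at least a constant times $\varepsilon$ while $k_t\ge K$. Hence $k_{t_0}<K$ for some $t_0=O(\log(1/\varepsilon))$, and $p_{t_0}\to p$. Since $K$ is arbitrary, $p\le1$.

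For $t\ge t_0$, (17) gives $K-p_{t+1}\le(K-p_t)/\delta$. Put $A=-\log(1-p/K)$ and $B=-\log(1-g/K)$, and fix $0<S<A-B$. Uniformly for $t_0\le t\le T\equiv t_0+\lfloor S/\varepsilon\rfloor$,

$$1-\frac{p_t}{k_t}\le1-\frac{p_t}{K}\le\exp\big(-A+\varepsilon(t-t_0)+o(1)\big).$$

In particular, these prices stay above $g$ by a fixed margin, and so does $k_T$. By (16), $V_T$ is at least a constant times $\varepsilon\eta$. Multiplying the inequalities (18) and using $V_{t_0}\le\bar v$,

$$\tau\ge\liminf\ \varepsilon\log(V_{t_0}/V_T)\ge AS-S^2/2.$$

Letting $S\uparrow A-B$ gives $A^2\le2\tau+B^2$. Letting $K\downarrow1$ gives the result. ■
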